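# Entropy Objectives in Markov Decision Processes Are PSPACE-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to decide whether a controller can keep the entropy of the state distribution of a Markov decision process (MDP) below a threshold forever. Akshay, Goyal, Neeraje and Srivastava proved NP-hardness, under randomized reductions, for one very small additive gap $\tau$. We show that the problem is PSPACE-complete for *every* fixed $\tau>0$, for history-dependent strategies and inputs written in binary. Without a gap it is undecidable when thresholds are given in bits. We also consider $n$-state MDPs in which any two transition distributions overlap by at least $1/n$. There the complexity changes at exactly one bit: the problem is PSPACE-complete for $0<\tau<1$ and NP-complete for $\tau\ge1$.

## 1 Introduction

When an MDP describes a large population, such as the molecules of a drug, what one observes is the fraction of the population in each state. A strategy then produces a sequence of distributions, and requirements are placed on that sequence. One natural requirement is that the population stay concentrated.

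Akshay, Goyal, Neeraje and Srivastava [AGNS26] formalized this by asking for a strategy under which the state distribution has entropy at most $\gamma$ at all times after a warm-up. Their main hardness theorem gives a constant $\tau>0$ such that separating "at most $\gamma$" from "at least $\gamma+\tau$" in polynomial time would imply NP = RP. Their constant is $\exp(-100B^2)$ for some $B\ge10$. They also give a sound synthesis procedure, which is complete relative to memoryless strategies and affine invariants if Schanuel's conjecture holds. They leave decidability of the exact problem open.

We determine the complexity of the gap problem for every constant gap. Throughout, strategies may use memory and randomization, numbers are written in binary, and entropy is measured in bits. The results are as follows.

- **Every constant gap is PSPACE-hard** under deterministic polynomial-time reductions (Theorem 6). This is the main result. For gaps that grow with the number $n$ of states, it is NP-hard to separate $\epsilon\log n$ from $(1-\epsilon)\log n$, even for Markov chains (Proposition 10).
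- **The exact problem is undecidable**, already for a threshold of two bits (Theorem 11).
- **Every positive gap can be handled in polynomial space**, with no number-theoretic assumption (Theorem 12). So Theorem 6 is tight.
- **For mixing MDPs there is a threshold at one bit.** Suppose that any two transition distributions overlap by at least $1/n$. Then the problem is PSPACE-complete for $0<\tau<1$ and NP-complete for $\tau\ge1$ (Theorem 14).

**Related Work.** Krishna, Latha, Reji and Trivedi [KLRT26] study games whose payoff is a discounted sum of entropies. Their deterministic reduction also yields the hardness theorem of [AGNS26], for a suitable constant gap, under P ≠ NP. Their upper bounds rely on discounting, which is absent here.

Several of our tools come from elsewhere. Encoding configurations by a code, changing them one symbol at a time, and checking them with PCPs of proximity is the method behind the PSPACE-hardness of approximate reconfiguration [HO24, GKMRW]. Hirahara and Ohsaka [HO26] found a sharp boundary between PSPACE-hardness and membership in NP in that setting, and Theorem 14 is an analogue. Reading an assignment from the residues of the time modulo primes goes back to Stockmeyer and Meyer [SM73]. Embedding linear dynamics in a small perturbation of a distribution is standard (see, e.g., [ABK+24]). Lemma 16 uses the conditioning argument of correlation rounding [RT12], and the principle that low mutual information implies generalization [XR17].

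Sections 2 and 3 give the tools and the problems. Section 4 proves hardness, Section 5 gives the algorithm, and Section 6 treats mixing MDPs.

## 2 Preliminaries

Logarithms are to base 2. We write $H$ for entropy, $h$ for binary entropy, $I$ for mutual information and $\mathrm{tv}$ for total variation distance. If $\mu,\nu$ are distributions on $n$ points and $\mathrm{tv}(\mu,\nu)\le x\le1/2$, then Fano's inequality gives
$$|H(\mu)-H(\nu)|\le\omega(x):=x\log n+h(x).$$

An MDP $M=(S,\mathit{Act},\delta)$ has $n=|S|$ states, a finite nonempty action set $\mathit{Act}(s)$ at each state, and rational transition distributions $\delta(s,a)$. A *strategy* $\pi$ maps histories to distributions on actions. The state distribution at time $t$, starting from $\mu_0$, is $M^\pi(\mu_0,t)$.

A *decision rule* assigns a distribution on actions to each state. For nonnegative vectors on $S$, write $\nu\to\nu'$ if some rule maps $\nu$ to $\nu'$. A chain of such steps is a *trajectory*. The sequences of distributions produced by strategies are exactly the trajectories [Put94, Theorem 5.5.1]. Applying a rule does not increase $\mathrm{tv}$. The relation $\to$ is closed under sums and nonnegative multiples: at each state, average the rules in proportion to the masses they act on.

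We use the following known results.

**Theorem 1 (PCPs of proximity [BGHSV06, DR06]).** *For every $\alpha>0$ there are constants $q$ and $\rho>0$ and a polynomial-time algorithm with the following property. It turns a Boolean circuit into a list $\mathcal E$ of constraints, each on $q$ Boolean variables, which are circuit inputs or auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates less than a $\rho$ fraction of them, its input part is within relative Hamming distance $\alpha$ of an accepted input.*

**Theorem 2 (Codes).** *(a) [Jus72] There are polynomial-time constructible binary linear codes of constant rate and relative distance at least an absolute constant $\kappa>0$.*

*(b) [GS99] Given $m$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, one can list all polynomials of degree at most $\ell$ passing through more than $\sqrt{\ell m}$ of them, in time polynomial in $m$ and $|\mathbb F|$.*

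## 3 Entropy Objectives

The two problems below are those of [AGNS26]. Both take as input an MDP $M$, a rational initial distribution $\mu_0$ and a warm-up $K\ge0$. The *peak* of a strategy $\pi$ is $\sup_{t\ge K}H(M^\pi(\mu_0,t))$.

**Problem 3 (Low-Entropy).** Given also $\epsilon>0$, approximate the infimum of the peak over all strategies to within $\pm\epsilon$.

**Problem 4 ($\tau$-Apx-Low-Entropy-Decision).** Given also a rational $\gamma>0$, answer YES if some strategy has peak at most $\gamma$, and NO if every strategy has peak at least $\gamma+\tau$. The exact version, Low-Entropy-Decision, asks whether some strategy has peak at most $\gamma$.

A promise problem lies in a class if some language in the class contains all YES instances and no NO instance.

**Example 5.** Take two states, with one action that stays put and one that switches state with a small probability $r$. The masses change by at most $r$ per step. So moving most of the mass from one state to the other forces entropy at least $h(1/2-r)$ at some time.

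A slow move thus costs about one bit. Our reduction nests $d$ such moves on separate time scales, which costs about $\log(d+1)$ bits. An accepting computation will provide a detour that avoids this cost.

## 4 Hardness

### 4.1 Every constant gap

**Theorem 6 (Apx-Low-Entropy-Decision is PSPACE-hard).** *For every fixed $\tau>0$, $\tau$-Apx-Low-Entropy-Decision is PSPACE-hard under deterministic polynomial-time many-one reductions, even with $K=0$.*

The proof needs two observations. The first turns a linear cost into entropy.

**Observation 7 (Copying states).** *Give each state $s$ an integer $\lambda(s)\ge0$. Replace $s$ by $2^{\lambda(s)}$ copies with the same actions, and split all initial and incoming mass evenly among them. Under any strategy, the entropy at time $t$ is $H(s_t)+\mathbb E\,\lambda(s_t)$, where $s_t$ is the underlying state.*

*Proof.* Given $s_t$, the copy is uniform. Apply the chain rule. ∎

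The second makes the passage of time run through an exponentially large family of tests.

**Observation 8 (Periodic tests).** *Fix $\alpha>0$ and an integer $m\ge1$. There is $\rho>0$ such that the following holds. Given an alphabet $\Gamma$ and a circuit deciding $\mathcal T\subseteq\Gamma^N$, one can tabulate periodic functions $t\mapsto w_i^t\in\Gamma$ for $i\le N$, and $t\mapsto\chi_e^t\in\{0,1\}$ for $e$ in a set $\mathcal E$. This takes time polynomial in $N$, $|\Gamma|$ and the circuit size. All periods are coprime to $m$, and:*

1. *for each $w\in\mathcal T$ there is a $t$ with $w^t=w$ and $\chi_e^t=1$ for all $e$;*
2. *if $\mathbb E_e\chi_e^t>1-\rho$, then $w^t$ differs from a member of $\mathcal T$ in at most $\alpha N$ positions.*

*Proof.* Encode each symbol as a block of $b=O(\log|\Gamma|)$ bits using Theorem 2(a). Apply Theorem 1, with proximity $\alpha\kappa/2$, to the circuit accepting the encodings of members of $\mathcal T$.

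Give each block and each auxiliary variable its own prime $p>\max(2^b,m)$, using the smallest such primes. Its value at time $t$ is read from the low-order bits of $t\bmod p$. Let $\chi^t_e$ be the truth value of constraint $e$, and let $w_i^t$ be the symbol whose encoding is nearest to block $i$. Each period is a product of at most $q$ primes, and so is polynomial.

The Chinese remainder theorem gives (1). A wrongly decoded block has at least $\kappa b/2$ wrong bits, which gives (2). ∎

*Proof of Theorem 6.* Take a deterministic polynomial-space machine and an input. Encode configurations in $\{0,1\}^\ell$. Let $c^0$ be the initial configuration and $c^1$ the unique accepting one, which has no successor. Call two configurations *adjacent* if one is the successor of the other. Neighbours can be listed in polynomial time. The set of configurations leading to $c^1$ is closed under adjacency, so the machine accepts exactly when $c^0$ and $c^1$ are connected.

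Fix the constants
$$C=2\lceil\tau\rceil+4,\qquad d=2^{C+2},\qquad \epsilon=\frac1{1000d^2},\qquad L=2^{C/\epsilon},\qquad m=2d+2 .$$
Note that $C/L\le\epsilon$. Let $N$ be the least prime above $8L\ell/\epsilon^2$, and let $\mathbb F=\mathbb F_N$. Below, $Q$ is uniform on $\mathbb F$.

**Splices and tests.** View a configuration as the coefficient vector of a polynomial of degree less than $\ell$. A *splice* is a function $\mathbb F\to\mathbb F$ that equals $c$ on an initial segment of $0,\dots,N-1$ and $c'$ on the rest, where $c,c'$ are equal or adjacent. Its *side* is $0$ if $c$ is connected to $c^0$, and $1$ otherwise. Splices on different sides agree in at most $4\ell$ positions.

For $f:\mathbb F\times\mathbb F^d\to[0,1]$, let
$$\mathrm{opt}(f)=\max_z\mathbb E f(Q,z(Q)),$$
where $z=(z_1,\dots,z_d)$ ranges over $d$-tuples of splices. Call $f$ *sparse* if its values are multiples of $1/L$ and each $f(i,\cdot)$ is nonzero at no more than $L$ points. Let $\theta(f)$ be $\max(\mathrm{opt}(f),2\epsilon)$ rounded up to a multiple of $1/L$.

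For sparse $f$, we can compute $\theta(f)$ in polynomial time. Suppose $\mathbb Ef(Q,z(Q))>2\epsilon$. Then each $z_j$ passes through more than $2\epsilon N$ of the at most $LN$ points $(i,a_j)$ with $f(i,a)>0$. One of its two polynomials therefore passes through more than $\epsilon N>\sqrt{\ell LN}$ of them. Theorem 2(b) lists such polynomials. Trying their neighbours and all cut points gives polynomially many candidates for each $z_j$, and $d$ is constant.

Let $\Gamma$ be the set of functions $\mathbb F^d\to\{0,1/L,\dots,2\}$ that are constant outside at most $L$ points. It has polynomial size. Put
$$\mathcal T=\{f+1-\theta(f): f\text{ sparse}\}\subseteq\Gamma^N .$$
Membership of $w$ in $\mathcal T$ is decidable in polynomial time, since the only candidate is $f=w-\min w$. Apply Observation 8 with $\alpha=1/(4L)$, and set $\Lambda=\lceil\max(4,1/\rho)\rceil$.

**Time scales.** Let $P_0$ be $m$ times the product of all periods from Observation 8. For $j=1,\dots,d$ in turn, define
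$$r_j=\frac{\epsilon}{d(P_0+\dots+P_{j-1})},\qquad D_j=\frac N{r_j},\qquad U_j=2^\ell ND_j,\qquad P_j=m\prod_{p\in\mathcal P_j}p,$$
where $\mathcal P_j$ consists of the first $2\lceil\log(2U_j)\rceil$ primes above $m$. Each stage increases bit lengths polynomially, and there are constantly many stages.

**The MDP.** There are two kinds of states, each with initial mass $1/2$.

- A *worker* has a fixed position $i\in\mathbb F$, initially uniform, and a vector $a\in\mathbb F^d$, initially $(c^0(i),\dots,c^0(i))$. An action is a target $b\in\mathbb F^d$. Independently for each $j$, it replaces $a_j$ by $b_j$ with probability $r_j$.
- A *clock* has a single action and a fixed label $(e,p_1,\dots,p_d)\in\mathcal E\times\mathcal P_1\times\dots\times\mathcal P_d$, initially uniform.

The residue $t\bmod m$ selects one of $m$ phases, with residue $0$ called *plain*. Each state has a *load*, given by the following table.

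| Phase | Worker $(i,a)$ | Clock $(e,p_1,\dots,p_d)$ |
|---|---|---|
| plain | $1$ | $\Lambda$ |
| test | $w_i^t(a)$ | $\Lambda\chi_e^t$ |
| $(j,x)$, for $j\le d$ and $x\in\{0,1\}$ | $1+\mathbf 1[a_j\ne c^x(i)]$ | $\Lambda\,\mathbf 1[t\equiv xU_j \bmod p_j]$ |

For a fixed position or label, the table depends on $t$ only modulo a polynomially bounded number. The state stores this residue in a counter. Finally, apply Observation 7 with $\lambda$ equal to $L$ times the load. The whole construction takes polynomial time.

Fix a strategy. Let $(Q,A_t)$ be the position and vector at time $t$, conditioned on being a worker. Let $O_t$ be the mean worker load plus the mean clock load, minus $1+\Lambda$. The counters carry no entropy, so
$$H(M^\pi(\mu_0,t))=\gamma_0+\tfrac12\big(H(A_t\mid Q)+L\,O_t\big),\tag{1}$$
where $\gamma_0=1+\frac12\log\big(N|\mathcal E|\prod_j|\mathcal P_j|\big)+\frac L2(1+\Lambda)$. We output a rational $\gamma\in[\gamma_0+1,\gamma_0+2]$.

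The choice of rates and a union bound give, for every strategy,
$$|t-t'|\le P_0+\dots+P_{j-1}\ \Longrightarrow\ \Pr[A_{t,k}\ne A_{t',k}\text{ for some }k\ge j]\le\epsilon.\tag{2}$$

**The machine accepts.** Call $t$ *$(j,x)$-loud* if more than three quarters of the primes in $\mathcal P_j$ divide $t-xU_j$. Time $0$ is $(j,0)$-loud. If $t$ is $(j,0)$-loud and $t'$ is $(j,1)$-loud, then more than half of the primes divide $t'-t-U_j$. Their product is at least $2U_j$, so $|t'-t|\ge U_j$.

A simple path from $c^0$ to $c^1$ gives a walk through splices that makes at most $2^\ell N$ changes, each at one position. Hence we can choose splices $z_j^t$ such that $z_j^t=c^x$ at every $(j,x)$-loud time, and $z_j^t$ changes one position at a time, with changes at least $D_j$ steps apart.

At time $t$, let the worker at position $i$ play the target $z^t(i)$. At all but at most one position, the $j$th target has either been constant for the last $D_j$ steps or always equalled the initial value. Since $(1-r_j)^{D_j}\le1/N$,
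$$\Pr[A_t\ne z^t(Q)]\le 2d/N\le 1/(4L).$$
Fano's inequality gives $H(A_t\mid Q)\le h(2d/N)+(2d^2/N)\log N\le1$.

We check that $O_t\le1/L$ in each phase.

- In a plain phase, $O_t=0$.
- In a test phase with $\mathbb E_e\chi_e^t\le1-\rho$, or a phase $(j,x)$ that is not loud, the mean clock load is at most $\Lambda-1$. Worker loads are at most $2$, so $O_t\le0$.
- In a loud phase $(j,x)$, $O_t\le\Pr[A_t\ne z^t(Q)]$.
- In the remaining test phases, $w^t$ agrees with some $w\in\mathcal T$ outside an $\alpha$ fraction of positions. Since $\mathbb E\,w(Q,z^t(Q))\le1$, we get $O_t\le2\alpha+2/(4L)=1/L$.

By (1), the peak is at most $\gamma_0+1\le\gamma$.

**The machine does not accept.** Now $c^x$ has side $x$. Suppose some strategy has peak at most $\gamma+\tau\le\gamma_0+C/2$. By (1),
$$O_t\le\epsilon\text{ at all times},\qquad H(A_t\mid Q)\le C\text{ at plain times}.\tag{3}$$
We derive a contradiction in three steps.

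**Step 1: the workers resemble a mixture of splices.** Fix a plain time $t$. Call $(i,a)$ *heavy* if $\Pr[A_t=a\mid Q=i]\ge1/L$. By Markov's inequality, $(Q,A_t)$ fails to be heavy with probability at most $C/\log L=\epsilon$.

Take any $f:\mathbb F\times\mathbb F^d\to[0,1]$. Set it to zero off the heavy pairs and round it down to multiples of $1/L$. This gives a sparse $f'\le f$ with $\mathbb Ef(Q,A_t)\le\mathbb Ef'(Q,A_t)+2\epsilon$.

By Observation 8(1) and the Chinese remainder theorem, some test time $t'\in[t,t+P_0]$ has $w^{t'}=f'+1-\theta(f')$ and all $\chi^{t'}_e=1$. At that time,
$$\mathbb Ef'(Q,A_{t'})-\theta(f')=O_{t'}\le\epsilon.$$
Using (2) and $\theta(f')\le\mathrm{opt}(f)+3\epsilon$, we obtain $\mathbb Ef(Q,A_t)\le\mathrm{opt}(f)+7\epsilon$.

This holds for all $f$. The minimax theorem therefore gives a random $d$-tuple of splices $Z_t$, independent of $Q$, with
$$\mathrm{tv}\big((Q,A_t),(Q,Z_t(Q))\big)\le7\epsilon.\tag{4}$$
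Let $X_t\in\{0,1\}^d$ be the vector of its sides.

**Step 2: the sides can be read from a worker.** Put $\xi=60d\epsilon$, so that $4\xi\le1/(d+1)$. We claim the following for plain times $t,t'$.

- (a) $H(X_t)\le C+1$.
- (b) If $|t-t'|\le P_0+\dots+P_{j-1}$, the laws of $(X_{t,k})_{k\ge j}$ and $(X_{t',k})_{k\ge j}$ are within $\xi$ in $\mathrm{tv}$.
- (c) For each $j$ and $x$, any $P_j$ consecutive times include a plain $t$ with $\Pr[X_{t,j}\neq x]\le\xi$.

Fix $t,t'$ and a level $j$. Let $Z$ be the even mixture of $Z_{t,j}$ and $Z_{t',j}$. Put
$$g_x(i,b)=\Pr[Z(i)=b\text{ and }Z\text{ has side }x].$$
Comparing two independent copies of $Z$ gives $\mathbb E\sum_bg_0(Q,b)g_1(Q,b)\le4\ell/N$.

Let $\mathcal L_i$ contain the $j$th coordinates of those $a$ for which $(i,a)$ is heavy at $t$ or at $t'$. Then $|\mathcal L_i|\le2L$, and $\Pr[Z(Q)\notin\mathcal L_Q]\le8\epsilon$ by (4). Let $\psi_j(i,b)$ be an $x$ maximizing $g_x(i,b)$. By Cauchy–Schwarz, the probability that $\psi_j(Q,Z(Q))$ is not the side of $Z$ is
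$$\mathbb E\sum_b\min(g_0,g_1)\le8\epsilon+\mathbb E\sum_{b\in\mathcal L_Q}\sqrt{g_0g_1}\le8\epsilon+\sqrt{8L\ell/N}\le9\epsilon .$$
The error is thus at most $18\epsilon$ at each of the two times.

Couple $A_t$ with $Z_t$, given $Q$, as (4) allows. Applying $\psi=(\psi_j)$ coordinatewise gives
$$\Pr[\psi(Q,A_t)\ne X_t]\le18d\epsilon+7\epsilon\le25d\epsilon,$$
and the same bound holds at $t'$ with the same $\psi$. Together with (2), this proves (b). Since $X_t$ is independent of $Q$, Fano's inequality proves (a):
$$H(X_t)=H(X_t\mid Q)\le H(A_t\mid Q)+h(\xi)+\xi d\le C+1.$$

For (c), consider the times $t'$ in phase $(j,x)$ at which every prime of $\mathcal P_j$ divides $t'-xU_j$. They form a residue class modulo $P_j$. At such a time, $\Pr[A_{t',j}\ne c^x(Q)]=O_{t'}\le\epsilon$. At the preceding plain time $t$, (2) and (4) give $\Pr[Z_{t,j}(Q)\ne c^x(Q)]\le9\epsilon$. Hence $\Pr[X_{t,j}\ne x]\le9\epsilon+4\ell/N\le\xi$.

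**Step 3: all levels are in transit at once.** Let $u_j(t)=\Pr[X_{t,j}=\dots=X_{t,d}=0]$, with $u_{d+1}=1$. We choose plain times $0=t_{d+1}\le t_d\le\dots\le t_1$ such that
$$t_j-t_{j+1}\le P_j,\qquad \Big|u_j(t_j)-\frac j{d+1}\Big|\le\xi .$$

Suppose $t_{j+1}$ is chosen, and consider the plain times in $[t_{j+1},t_{j+1}+P_j]$. By (b), $u_{j+1}\ge\frac{j+1}{d+1}-2\xi$ at all of them. By (c), one of them has $u_j\ge u_{j+1}-\xi\ge\frac j{d+1}$, and another has $u_j\le\xi$. By (b), $u_j$ changes by at most $\xi$ between consecutive plain times. So a suitable $t_j$ exists.

Since $t_1-t_j\le P_1+\dots+P_{j-1}$, (b) gives $|u_j(t_1)-\frac j{d+1}|\le2\xi$ for all $j$. The last $1$ in $X_{t_1}$ is in position $j$ with probability $u_{j+1}(t_1)-u_j(t_1)$, and there is no $1$ with probability $u_1(t_1)$. Each of these probabilities is at most $2/(d+1)$. Therefore
$$H(X_{t_1})\ge\log\frac{d+1}2>C+1,$$
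contradicting (a). So every strategy has peak greater than $\gamma+\tau$. ∎

**Remark 9.** The degree of the reduction's running time depends on $\tau$. The YES strategy uses the time, so Theorem 6 makes no claim about the memoryless version of the problem. Proposition 10 and the NP-hardness in Theorem 14 do apply to that version.

### 4.2 Logarithmic gaps

**Proposition 10.** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $n$-state Markov chains with peak at least $(1-\epsilon)\log n$ from those with peak at most $\epsilon\log n$, for $K=0$.*

*Proof.* By the PCP theorem [ALMSS98] and repetition, there is a $q$ such that it is NP-hard to distinguish satisfiable lists $\mathcal E$ of $q$-ary Boolean constraints from lists in which at most an $\epsilon/2$ fraction can be satisfied.

Let variable $i$ be true at time $t$ when the $i$th prime divides $t$. Every assignment occurs at some time. For each constraint, build a cycle that counts time modulo the product of its primes. Start at position $0$ of a uniformly chosen cycle.

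Let $n_0$ be the number of these states, and let $\lambda=\lceil2/\epsilon\rceil\lceil\log n_0\rceil$. Replace each state at which its constraint holds by $2^\lambda$ copies. Add unreachable states until $n=n_02^\lambda$. By Observation 7, the entropy at time $t$ is $\log|\mathcal E|$ plus $\lambda$ times the satisfied fraction. The claim follows because $\log|\mathcal E|\le\log n_0\le\frac\epsilon2\log n$. ∎

### 4.3 The exact problem

**Theorem 11.** *Low-Entropy-Decision is undecidable, even for $K=0$ and $\gamma=2$ bits.*

The unit matters here. In nats this threshold is $\ln4$, and we make no claim about thresholds that are rational in nats.

*Proof.* Present a two-counter machine as a finite set of transitions with an initial transition $i_0$. Each transition $i$ has at least one successor, an update $d_i\in\{-1,0,1\}^2$, and a guard $g_i\cdot(1,c_1,c_2)<0$. The left side of the guard is one of $2c_j-1$, $1-2c_j$, $-1$ and $1$. These express a zero test, a positivity test, no test and halting. It is undecidable whether there is an infinite run from $(0,0)$ that satisfies all guards [Min67].

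For small $y=(y_0,y_1,y_2)$, put $\Sigma y=y_0+y_1+y_2$ and define the distributions
$$U(y)=\big(\tfrac14+y_0,\ \tfrac14+y_1,\ \tfrac14+y_2,\ \tfrac14-\Sigma y\big),$$
$$V_i(y)=\big(\tfrac18+y_0,\ \tfrac18+y_1,\ \tfrac18+y_2,\ \tfrac18-\Sigma y+g_i\cdot y,\ \tfrac12-g_i\cdot y\big).$$
In this proof, norms are sup norms and implied constants are absolute. Taylor's theorem and concavity give
$$2-O(\|y\|^2)\le H(U(y))\le2,\qquad -O(\|y\|^2)\le H(V_i(y))-2-2g_i\cdot y\le0.\tag{5}$$

Let $e_0,e_1,e_2$ be the unit vectors, and let $e_3=e_4=0$. Put $z_r=e_r-\frac14\mathbf1$ and $z'_r=e_r-\frac18\mathbf1$. The mean of $z_r$ under $U(y)$ is $y$, and so is the mean of $z_r'$ under $V_i(y)$. Let $B_iy=(y_0,\ y_1+d_{i1}y_0,\ y_2+d_{i2}y_0)$.

Fix a sufficiently small rational $\lambda>0$. The MDP has states $(i,r)$ for $0\le r\le3$ and $(i,r)'$ for $0\le r\le4$.

- It starts in $(i_0,\cdot)$ with law $U(\lambda^2e_0)$.
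- From $(i,r)$ it moves to $(i,\cdot)'$ with law $V_i(\lambda z_r)$.
- At $(i,r)'$ the controller picks a successor $i'$ of $i$. The MDP moves to $(i',\cdot)$ with law $U(\lambda B_iz'_r)$.

Suppose the controller follows a valid infinite run, with transitions $i_t$ and counters $c(t)$. The laws at times $2t$ and $2t+1$ are then $U(\lambda^{2t+2}(1,c(t)))$ and $V_{i_t}(\lambda^{2t+3}(1,c(t)))$. Both have entropy at most $2$ by (5).

Conversely, suppose a strategy has peak at most $2$. At time $2t$, given the transition component, the law of $r$ is $U(y)$ for some $\|y\|\le2\lambda$. Let $i_t$ be the most likely transition, $1-\theta_t$ its probability, and $y^t$ its vector. The transition component has entropy at least $\theta_t$, so
$$2\ge\theta_t+2-O(\|y^t\|^2)-O(\theta_t\lambda^2).$$
Thus $\theta_t=O(\|y^t\|^2)<1/4$. In particular, $i_{t+1}$ is a successor of $i_t$.

At time $2t+1$, the other transitions lose only $O(\theta_t\lambda^2)$ entropy, which is at most the $\theta_t$ that they add. So (5) gives
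$$g_{i_t}\cdot y^t\le O(\lambda\|y^t\|^2).\tag{6}$$

The vector $y^{t+1}$ is the mean of $\lambda B_iz'_r$ given that the action is $i_{t+1}$. Conditioning on $i=i_t$ instead changes this mean by $O(\lambda(\theta_t+\theta_{t+1}))$. Hence
$$y^{t+1}=\lambda^2B_{i_t}y^t+O\big(\lambda\|y^t\|^2+\lambda\|y^{t+1}\|^2\big).$$
Both norms are at most $2\lambda$, so $\|y^{t+1}\|\le D\lambda^2\|y^t\|$ for an absolute constant $D$.

Take $\lambda\le1/(2D)$ and put $v^t=y^t/\lambda^{2t+2}$. Then $v^0=e_0$ and $\|v^t\|\le D^t$. The last display and (6) become
$$v^{t+1}=B_{i_t}v^t+O(\lambda4^{-t}),\qquad g_{i_t}\cdot v^t\le O(\lambda).$$
Let $c(t)=\sum_{s<t}d_{i_s}$. Summing the errors gives $v_0^t=1+O(\lambda)$. For $j=1,2$, the quantity $v_j^t-c_j(t)v_0^t$ changes by $O(\lambda(t+2)4^{-t})$ at step $t$, so it stays $O(\lambda)$. Therefore $g_{i_t}\cdot(1,c(t))\le O(\lambda)<1$. This number is an odd integer, so it is negative. Every guard holds, and the run is valid. ∎

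## 5 A finite-horizon based algorithm

**Theorem 12.** *For $\tau>0$, $\tau$-Apx-Low-Entropy-Decision is in PSPACE, even if $\tau$ is part of the input. Low-Entropy can be solved in polynomial space.*

With Theorem 6, this gives PSPACE-completeness for every fixed $\tau>0$. The proof shows that an exponential horizon suffices. One cannot simply repeat an almost closed loop, because its errors may accumulate. We absorb them in a small reserve of mass.

**Proposition 13.** *Given $M$ and a rational $\epsilon\in(0,1/2)$, one can compute in polynomial time an integer $T$, written in binary, with the following property. For every trajectory of distributions $\nu_0\to\dots\to\nu_T$, there is an infinite trajectory from $\nu_0$ each of whose members is within $\epsilon$ in $\mathrm{tv}$ of some $\nu_t$.*

*Proof.* A *circulation* is a nonnegative weighting $x$ of state-action pairs such that
$$\sum_ax(s,a)=\sum_{s',a}x(s',a)\,\delta(s',a)(s)\quad\text{for all }s.$$
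Call a pair *internal* if some circulation is positive on it, and *external* otherwise. Linear programming identifies these pairs.

The maximum external weight of a circulation is zero. By duality, we can compute $\phi:S\to\mathbb Q$ with
$$\phi(s)-\sum_{s'}\delta(s,a)(s')\phi(s')\ge\mathbf1[(s,a)\text{ is external}]\quad\text{for all }(s,a).\tag{7}$$
Put $\Phi=\max(1,\|\phi\|_\infty)$.

Let $S^*$ be the set of states with an internal action. Let $P$ be the chain that chooses internal actions uniformly. Some circulation is positive on all internal pairs, so $S^*$ is closed under $P$ and all its states are recurrent. Thus $S^*$ splits into cyclic classes.

Let $L$ be a positive multiple of $L_0=n^3\,n!$. Any $L$ internal steps map each class into itself. By Wielandt's bound, the $n^2$th power of a primitive matrix of order at most $n$ is positive. So all entries of $P^L$ within a class are at least $p_0=p^{n^3}$, where $p$ is the least positive entry of $P$.

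Set
$$\theta=\frac\epsilon{n+2},\qquad\sigma=\frac{p_0\theta^2}{3\Phi},\qquad T=L_0\lceil n/\sigma\rceil^n.$$
By pigeonhole, there are times $t_0<t_0+L\le T$, with $L_0$ dividing $L$, such that $\|\nu_{t_0}-\nu_{t_0+L}\|_1\le\sigma$. Summing (7) shows that an external pair is used between these times with probability at most $\Phi\sigma$. Modify these $L$ rules on $S^*$ by replacing external actions with internal ones.

Call a class *large* if its $\nu_{t_0}$-mass is at least $\theta$. Let $\zeta_0$ be the restriction of $\nu_{t_0}$ to the large classes, and let $\zeta_0\to\dots\to\zeta_L$ follow the modified rules. Both $\zeta_j$ and $\nu_{t_0+j}$ dominate the mass of paths that start in a large class and use only internal pairs. So
$$\sum_s\min(\zeta_j(s),\nu_{t_0+j}(s))\ge1-n\theta-\Phi\sigma\ge1-(n+1)\theta.\tag{8}$$
By the same comparison, the modified rules take $\nu_{t_0}|_{S^*}$ to within $2\Phi\sigma$ of $\nu_{t_0+L}$ in $\ell_1$. Restricting to the large classes gives
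$$\|\zeta_L-\zeta_0\|_1\le3\Phi\sigma=p_0\theta^2.\tag{9}$$

Follow the given trajectory until time $t_0$, and then work in blocks of $L$ steps. At the start of each block we maintain a decomposition of the distribution into nonnegative vectors
$$(1-\theta)\zeta_0+r+g,$$
where the reserve $r$ has mass $\theta\zeta_0(\mathcal C)$ on each class $\mathcal C$ and none elsewhere. Initially $r=\theta\zeta_0$.

During a block, move the first part by the modified rules, $r$ by $P$, and $g$ arbitrarily. This is a trajectory because $\to$ is closed under sums. The new reserve is
$$r'=rP^L+(1-\theta)(\zeta_L-\zeta_0).$$
It has the required class masses. It is nonnegative by (9), since $rP^L\ge p_0\theta^2$ at every state of a large class.

At step $j$ of any block, the distribution dominates $(1-\theta)\zeta_j$. By (8), it is within $(n+2)\theta=\epsilon$ of $\nu_{t_0+j}$. ∎

*Proof of Theorem 12.* Choose $\epsilon$ of polynomial bit length with $\omega(\epsilon)\le\tau/8$, and take $T$ from Proposition 13. Guess $K+T$ decision rules one at a time, storing only a counter and a rounded current distribution. With polynomially many bits, rounding a rule and rounding the distribution each add at most $\epsilon/(K+T)$ in $\mathrm{tv}$ per step. Accept if, at all times in $[K,K+T]$, the entropy computed to within $\tau/8$ is at most $\gamma+3\tau/8$.

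A YES instance is accepted by guessing the rounded rules of a good strategy. Conversely, an accepting computation gives a true trajectory with entropy at most $\gamma+5\tau/8$ on $[K,K+T]$. Proposition 13 then gives a strategy with peak at most $\gamma+6\tau/8$, so the instance is not a NO instance.

Savitch's theorem removes the nondeterminism. Binary search on $\gamma$ solves Low-Entropy. ∎

## 6 Entropy, Mixing and One Bit

The MDPs of Theorem 6 are periodic and change very slowly. We now consider MDPs that forget their past quickly. Call $M$ *mixing* if
$$\mathrm{tv}(\delta(s,a),\delta(s',a'))\le1-1/n$$
for all state-action pairs. In such an MDP, every rule contracts $\mathrm{tv}$ by the factor $1-1/n$.

**Theorem 14.** *Restricted to mixing MDPs, $\tau$-Apx-Low-Entropy-Decision is PSPACE-complete for every fixed $0<\tau<1$, and NP-complete for every fixed $\tau\ge1$.*

### 6.1 Membership in NP

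With one extra bit, a controller can fade from a trajectory back into an earlier part of it.

**Proposition 15.** *Let $M$ be mixing and $T\ge2n$. Suppose the distributions $\nu_0\to\dots\to\nu_{2T}$ all have entropy at most $\gamma$. Then some infinite trajectory from $\nu_0$ has entropy at most $\gamma+1-1/n+\omega(n/T)$ throughout.*

*Proof.* For $0\le j\le T$, put $\sigma_j=(1-j/T)\nu_{T+j}+(j/T)\nu_j$. Then $\sigma_0=\sigma_T=\nu_T$.

For $j\ge1$, the two components share a part of mass $1/n$, because $M$ is mixing. A sample from the shared part reveals nothing about which component was used. So a sample from $\sigma_j$ reveals at most $1-1/n$ bits about the component, and $H(\sigma_j)\le\gamma+1-1/n$.

Some rule maps $\sigma_j$ to $(1-j/T)\nu_{T+j+1}+(j/T)\nu_{j+1}$, which is within $1/T$ of $\sigma_{j+1}$. Go to $\nu_T$ and then play these $T$ rules cyclically. The distance $e_t$ to the intended $\sigma_j$ satisfies $e_{t+1}\le(1-1/n)e_t+1/T$, so it never exceeds $n/T$. ∎

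Now let $\tau\ge1$. Put $\eta=1/(8n)$, choose a polynomially bounded $T\ge2n$ with $\omega(n/T)\le\eta$, and let $K'=\min(K,T)$. Guess $K'+2T$ rules of polynomial bit length. Accept if the entropies at times $K',\dots,K'+2T$, computed to within $\eta$, are at most $\gamma+3\eta$.

Since $(1-1/n)^T\le n/T$, adding or deleting the first $K-K'$ rules changes the entropies after the warm-up by at most $\eta$. Rounding the rules and computing the entropies cost at most $\eta$ each. So YES instances are accepted.

Conversely, acceptance gives true entropies at most $\gamma+4\eta$. Apply Proposition 15 and restore the warm-up. The resulting strategy has peak at most $\gamma+1-1/n+6\eta<\gamma+\tau$. This proves membership in NP.

### 6.2 Hardness up to one bit

Let a circuit compute a partial map $F$ on $\{0,1\}^\ell$. It is PSPACE-hard to decide whether all iterates $c_t=F^t(c_0)$ are defined. Indeed, take the step function of a halting machine, fixing the accepting configuration and undefined on rejecting ones.

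Let $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^N$ be the code of Theorem 2(a). Apply Theorem 1, with $\alpha=\kappa/8$, to the circuit accepting the pairs $(x,y)=(\mathrm{Enc}(c),\mathrm{Enc}(F(c)))$.

A *probe* $(u,v,e)\in[N]^2\times\mathcal E$ names $q+2$ variables: $x_u$, $y_v$ and the variables of $e$. A *reply* is a string of $q+2$ bits whose last $q$ bits satisfy $e$.

Given $2k$ probes with replies, the *input sample* pairs each $u_i$ with the first bit of its reply. The *output sample* pairs each $v_i$ with the second bit. A sample *fits* $c$ if at most a $\kappa/2$ fraction of its pairs disagree with $\mathrm{Enc}(c)$.

To *audit* the probes, shuffle them uniformly together with their replies. In each one, pick a uniform index $J_i\in[q+2]$. Let $Q_i$ be the selected variable and $A_i$ the selected bit. The audit keeps only $\mathbf Q=(Q_1,\dots,Q_k)$ and $\mathbf A=(A_1,\dots,A_k)$.

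**Lemma 16.** *Fix $C>0$ and $\beta\in(0,1)$, and let $k$ be large enough in terms of $C$ and $\beta$ alone. Take $2k$ independent uniform probes, with random replies that may depend on all of them. Suppose $H(\mathbf A\mid\mathbf Q)\le C$. Then $F$ has nonempty domain. Moreover, for each fixed $c$, the following holds with probability at least $1-\beta$: if the input sample fits $c$, then $F(c)$ is defined and the output sample fits $F(c)$.*

*Proof.* Index the probes after shuffling. They are still independent and uniform, and the pairs $Y_i=(Q_i,A_i)$ are exchangeable. Let $Z=(Y_1,\dots,Y_k)$. Let $R$ consist of the last $k$ probes and their indices $J_j$.

Since $R$ is independent of $\mathbf Q$, we have $I(R;Z)\le C$. For $j>k$, independence and symmetry then give $I(Q_j;Z)\le C/k$. Exchangeability and the chain rule give
$$H(Y_j\mid Z)\le H(Z)/k\le H(Q_j)+C/k.$$
Hence $H(A_j\mid Q_j,Z)\le2C/k$.

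Let the assignment $f_Z$ give each variable the likelier value of $A_{k+1}$, given $Z$ and given that $Q_{k+1}$ is that variable. Since $h(p)\ge2p$ for $p\le1/2$, we get $\Pr[A_j\ne f_Z(Q_j)]\le C/k$. The index $J_j$ is independent of $Z$ and of all probes and replies. So reply $j$ disagrees with $f_Z$ with probability at most $(q+2)C/k$.

Put $\zeta=\min(\rho/3,\kappa/16)$. Each of the following events has probability tending to $1$ as $k$ grows, uniformly in everything but $C$. Clauses about $F(c)$ are omitted if it is undefined.

1. *At most a $\zeta$ fraction of the last $k$ replies disagree with $f_Z$.* This follows from Markov's inequality.
2. *The last $k$ probes estimate, to within $\zeta$, the fraction of constraints violated by $f_Z$ and the relative distances of its $x$ and $y$ parts from $\mathrm{Enc}(c)$ and $\mathrm{Enc}(F(c))$.* If $R$ and $Z$ were independent, this would fail with probability at most $p=6e^{-2\zeta^2k}$, by Hoeffding's inequality. By data processing for relative entropy, it fails with probability at most $(I(R;Z)+1)/\log(1/p)$.
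3. *The disagreement rates of the two samples with $\mathrm{Enc}(c)$ and $\mathrm{Enc}(F(c))$ change by at most $\zeta$ on restriction to the last $k$ probes.* This is Hoeffding's inequality for a random half.

Suppose all three hold. Then $f_Z$ violates at most a $2\zeta<\rho$ fraction of constraints. So for some $c'$ in the domain of $F$, its two parts are within $\kappa/4$ of $\mathrm{Enc}(c')$ and $\mathrm{Enc}(F(c'))$.

If the input sample fits $c$, then $\mathrm{Enc}(c)$ and $\mathrm{Enc}(c')$ are within $\kappa/2+3\zeta+\kappa/4<\kappa$. Thus $c'=c$. The output sample then has disagreement rate at most $\kappa/4+3\zeta\le\kappa/2$. ∎

*Proof of Theorem 14.* Membership follows from Theorem 12 and Section 6.1. For hardness, fix a rational $\beta\in(0,1/12]$ and a large constant $k$.

**The MDP.** A state consists of a *question*, which includes its kind, and possibly an *answer*. There are four kinds.

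- The *restart* state stays put with probability $\beta$. Otherwise it moves to a uniform entry state.
- An *entry* state has question $(v_1,\dots,v_{2k})\in[N]^{2k}$. An action attaches a bit to each $v_i$, forming an output sample. The MDP restarts with probability $\beta$ and otherwise *advances*.
- A *working* state has $2k$ probes as its question and the first bits of their replies as its answer. An action completes the replies. The MDP restarts with probability $\beta$, audits with probability $\beta$, and otherwise advances.
- An *audit* state has question $\mathbf Q$ and answer $\mathbf A$. It always restarts.

To advance is to enter the working state whose input sample is the current output sample, with the other components of its probes drawn afresh. The MDP has polynomial size. It is mixing, because every step restarts with probability at least $\beta\ge1/n$.

The questions form a Markov chain that the controller cannot affect. Start it in its stationary law, in which entry questions and working questions are uniform within their kinds. Relative to the working mass, the audit, entry and restart masses are $\beta$, $2\beta/(1-\beta)$ and $2\beta/(1-\beta)^2$. So the working mass is at least $1-6\beta$, and the audit mass is at least $\beta/2$.

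Let $\gamma_0$ be the entropy of the question. The entropy at time $t$ is $\gamma_0+E_t$, where $E_t=H(\text{answer}\mid\text{question})$. Initially, working answers agree with $\mathrm{Enc}(c_0)$ and audit answers are zero. Take $K=0$.

**All iterates are defined.** At time $t$, choose all bits according to a satisfying assignment that extends $(\mathrm{Enc}(c_t),\mathrm{Enc}(c_{t+1}))$. At every time the answer is then a function of the question, so $E_t=0$.

**Some iterate is undefined.** Consider a strategy with $E_t\le1$ for all $t$. Conditioned on the state being working, Lemma 16 applies at every time with $C=2/\beta$.

Let $G_t$ indicate that $c_t$ is defined, the state at time $t$ is working, and its input sample fits $c_t$. The probability of $G_t=1$ given a working state starts at $1$ and eventually becomes $0$. Let $t+1$ be the first time at which it is below $1/2$.

Condition on the state at time $t+1$ being working. The previous state was then working with probability $1-2\beta$. Hence
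$$\Pr[G_t=1]\ge\tfrac12-\beta,\qquad\Pr[G_{t+1}=1]<\tfrac12,\qquad\Pr[G_t=1,G_{t+1}=0]\le\beta,$$
the last by Lemma 16. It follows that $|\Pr[G_t=1]-\frac12|\le\beta$ and $\Pr[G_t\ne G_{t+1}]\le3\beta$.

The new question consists of the output positions at time $t$ and fresh draws. Those positions were drawn independently of the input sample at time $t$. So the new question is independent of $G_t$, and
$$H(G_{t+1}\mid\text{question})\ge H(G_t)-h(3\beta).$$
Since $G_{t+1}$ is a function of the state, removing the conditioning gives
$$E_{t+1}\ge g(\beta):=(1-6\beta)\big(h(\tfrac12-\beta)-h(3\beta)\big).$$

As $g(\beta)\le1$, every strategy has peak at least $\gamma_0+g(\beta)$. Also $g(\beta)\to1$ as $\beta\to0$. For $\tau<1$, choose $\beta$ with $g(\beta)>\tau$ and a rational $\gamma\in[\gamma_0,\gamma_0+g(\beta)-\tau]$. This proves PSPACE-hardness.

**NP-hardness for every $\tau$.** Given a formula, let $F$ be the identity on its satisfying assignments and undefined elsewhere. If some single constraint in $\mathcal E$ is unsatisfiable, then so is the formula, and we output a fixed mixing NO instance.

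Otherwise use the same MDP with $\beta=1/12$, with $k$ chosen for $C=2(\tau+1)/\beta$, and with all initial answers zero. Take $K=2$ and a rational $\gamma\in[\gamma_0,\gamma_0+1]$.

If the formula is satisfiable, answering from one fixed satisfying assignment of $\mathcal E$ gives $E_t=0$ for $t\ge2$. This strategy is memoryless. If the formula is unsatisfiable, Lemma 16 forces $E_2>\tau+1$ under every strategy. ∎

## 7 Conclusion

For history-dependent strategies, approximating the least achievable peak entropy within any constant is PSPACE-complete. The exact problem with thresholds in bits is undecidable. On mixing MDPs, a tolerance of one bit is exactly what brings the problem into NP, unless NP = PSPACE.

We have not determined the complexity of the memoryless gap problem, or whether PSPACE-hardness persists for gaps of order $\log n$. The exact problem with thresholds that are rational in nats is also not settled here.
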